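# The price of ℓ₂-magic: the iteration count of the IAS algorithm is PSPACE-hard to estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative alternating sequential (IAS) algorithm computes the maximum *a posteriori* (MAP) estimate for a conditionally Gaussian prior with a gamma hyperprior of shape $3/2+\eta$. Calvetti, Somersalo and Strang proved that near the minimizer it converges linearly, with second order errors in the variances outside the support. We show that, unless P = PSPACE, the number of iterations needed to get near the minimizer cannot be estimated efficiently. For every $\alpha<1$ and all small $\eta$, we turn any Boolean program with at most $\log(1/\eta)$ instructions into an inverse problem with $O(\log(1/\eta))$ unknowns. On this problem IAS, run exactly with $\eta$ fixed and started at the scale parameters, executes up to $\eta^{-\alpha}$ sweeps of the program. The MAP estimate has three nonzero entries. The strong convexity constant and the asymptotic rate are uniform in $\eta$, while the norm of the matrix grows like a power of $1/\eta$. It follows that the iteration count can be exponential in the dimension, and that bounding it from above to within a factor $\eta^{-\alpha}$ is PSPACE-hard. The exponent is optimal, since $O(1/\eta)$ iterations suffice on this class of problems.

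Keywords: Bayesian hypermodel, iteratively reweighted least squares, convergence rate, lower bound, computational complexity

## 1. Introduction

A sparse vector $x\in\mathbb R^n$ can be estimated from noisy data $b\approx\mathsf Ax$ by giving its components Gaussian priors whose variances $\theta_j$ follow gamma distributions of shape $3/2+\eta$. The IAS algorithm finds the MAP estimate $\widehat x$ by alternating a least squares solve for $x$ with an explicit update of $\theta$, and it converges for every matrix [4]. Calvetti, Somersalo and Strang [6] showed that $\widehat x$ tends to the $\ell_1$-penalized solution as $\eta\to0$, provided that the latter is unique. They also proved that the convergence of IAS is locally linear, and that the error in the variances outside the support of $\widehat x$ is of second order. Generalized gamma hyperpriors are treated in [5].

The rate in [6] is the spectral radius of an explicit matrix. One would like to complete it with a computable estimate of the number of iterations, at least in the favorable case in which $\widehat x$ is exactly sparse and the rate is bounded away from one. This article determines how accurate such an estimate can be.

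Let $N$ be the number of iterations after which the relative error stays at most 1%. Fix $\alpha<1$ and let $\eta$ be small. Given a Boolean program with at most $\log(1/\eta)$ instructions and halting time $T$, we construct a favorable problem with $n=O(\log(1/\eta))$ unknowns such that

$$T\leqslant N\leqslant C\,T\log^2(1/\eta)\quad\text{if }T\leqslant\eta^{-\alpha},\qquad N>\eta^{-\alpha}\quad\text{otherwise}.$$

The program is executed by components outside the support of $\widehat x$, the ones for which the local theory predicts the fastest convergence. It follows that the elementary bound $N=O(1/\eta)$ cannot be improved by any power of $\eta$. Moreover, unless P = PSPACE, no polynomial time procedure bounds $N$ to within a factor $\eta^{-\alpha}$, even if it is given $\widehat x$. These results concern the exact iteration with $\eta$ fixed, started at the scale parameters. The matrices depend on $\eta$, and their norms grow like a power of $1/\eta$.

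IAS is an iteratively reweighted least squares (IRLS) method. Beck [3] proved a global sublinear rate for IRLS with fixed smoothing, and our upper bound is of that known type. Under the null space property, and with decreasing smoothing, local and global linear rates are proved in [8] and [13], respectively. The latter article also gives numerical evidence that an adversarial start slows the first iteration by a factor proportional to the dimension. Modified weight updates with polynomial iteration bounds are given in [10]. On the negative side, unsmoothed IRLS can be trapped by a vanishing component [16], and the smoothing rule of [8] can fail [2]. We know of no published hardness result, or lower bound exponential in the dimension, for a smoothed convex scheme such as IAS.

Such results are known for other algorithms. The simplex method can take exponentially many steps [12], and the lasso path can have exponentially many segments [14]. Following a pivoting rule [1, 9, 11] or online gradient descent [7] is computationally hard. We borrow two ideas from this literature. The first is to drive a circuit with an exponentially long counter, as Fearnley and Savani do [11]. The second is to make the gates of a circuit act in one direction by giving them rapidly decreasing weights, as in local search [15]. IAS, however, has no pivoting rule to exploit: it updates all components at once, and a component whose growth is favorable normally grows geometrically. The main new ingredient is a mechanism by which the iteration suppresses its own descent directions and releases them one at a time.

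Section 2 recalls the model and proves the upper bound. We construct the inverse problem in section 3 and follow the iteration on it in section 4. Section 5 contains the main theorem and its consequences.

## 2. Hierarchical model and the IAS algorithm

After whitening and rescaling, we may assume that the noise covariance is $\frac12\mathsf I$ and that all scale parameters equal $\frac12$. We measure the variances in units of the scale parameter. The Gibbs energy of [6] is then

$$E(x,\theta)=\|b-\mathsf Ax\|^2+\sum_{j=1}^n\Big(\frac{x_j^2}{\theta_j}+\theta_j-\eta\log\theta_j\Big),\qquad 0<\eta<1. \tag{1}$$

Put $g(x)=\mathsf A^{\mathsf T}(b-\mathsf Ax)$. Starting from $\theta^0=(1,\dots,1)$, step $k$ of IAS minimizes $E$ first in $x$ and then in $\theta$. Its result is the unique solution of

$$x_j^k=\theta_j^{k-1}g_j(x^k),\qquad \theta_j^k=f(x_j^k),\qquad f(s)=\frac\eta2+\sqrt{\frac{\eta^2}4+s^2}. \tag{2}$$

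The function $f$ is 1-Lipschitz and satisfies

$$\max\{|s|,\eta\}\leqslant f(s)\leqslant|s|+\eta. \tag{3}$$

The reduced energy $F(x)=E(x,f(x))=\|b-\mathsf Ax\|^2+\sum_j\varphi(x_j)$ does not increase along the iteration. Here $\varphi=2f-\eta-\eta\log f$ is positive and strictly convex, with $\varphi'(s)=2s/f(s)$. Writing $\widehat g=g(\widehat x)$, the minimizer is characterized by

$$|\widehat g_j|<1,\qquad \widehat x_j=\frac{\eta\,\widehat g_j}{1-\widehat g_j^{\,2}}. \tag{4}$$

The gap $G(x)=F(x)-F(\widehat x)$ satisfies

$$G(x)=\|\mathsf A(x-\widehat x)\|^2+\sum_j\big[\varphi(x_j)-\varphi(\widehat x_j)-2\widehat g_j(x_j-\widehat x_j)\big]\geqslant\|\mathsf A(x-\widehat x)\|^2. \tag{5}$$

With $\widehat\theta=f(\widehat x)$, the Jacobian of the iteration at $\widehat x$ is $(\mathsf A^{\mathsf T}\mathsf A+\mathrm{diag}(1/\widehat\theta))^{-1}\mathrm{diag}(\widehat gf'(\widehat x)/\widehat\theta)$. Its spectral radius $\mu$, the asymptotic rate, therefore obeys

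$$\mu\leqslant\max_{h\ne0}\frac{\sum_j|\widehat g_j|h_j^2/\widehat\theta_j}{\|\mathsf Ah\|^2+\sum_jh_j^2/\widehat\theta_j}. \tag{6}$$

**Definition 2.1.** A problem $(\mathsf A,b,\eta)$ is *$C$-benign* if

1. $\|h\|_1\leqslant C\|\mathsf Ah\|$ for all $h$;
2. $\widehat x$ has at most three nonzero entries, and $1/C\leqslant\|\widehat x\|\leqslant1$;
3. $\mu\leqslant1-1/C$;
4. $G(x^1)\leqslant C$.

Its *iteration count* $N$ is the least $k\geqslant1$ such that $\|x^l-\widehat x\|\leqslant\|\widehat x\|/100$ for all $l\geqslant k$.

The following estimate uses a standard majorization argument; compare [3, 13].

**Lemma 2.2.** *If $2\|x^k\|_1+2\sum_j\widehat x_j^2/\theta_j^k\leqslant V$ for all $k\geqslant k_0\geqslant1$, then $G(x^{k_0+l})\leqslant4V/(l+2)$ for $l\geqslant1$. In particular, a $C$-benign problem has $N\leqslant C'/\eta$, where $C'$ depends only on $C$.*

**Proof.** Let $h=\widehat x-x^k$ and $0\leqslant\tau\leqslant1$. By (3), $\sum_jh_j^2/\theta_j^k\leqslant V$. The convexity of $\varphi$ gives

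$$F(x^{k+1})\leqslant E(x^k+\tau h,\theta^k)\leqslant F(x^k+\tau h)+\tau^2V.$$

Hence $G(x^{k+1})\leqslant(1-\tau)G(x^k)+\tau^2V$, and the first claim follows by induction with $\tau=2/(l+2)$. For a benign problem, (5) bounds $\|x^k\|_1$, so $V$ can be taken to be a constant times $1/\eta$. The same inequality converts the gap into an error bound. □

## 3. Construction of the inverse problem

By (2), a step multiplies a variance by approximately $|g_j|$. Suppose that two small components have multipliers $a+v$ and $a-v$, with $a$ slightly above one. Increasing them together would lower the energy. Their product, however, is multiplied by $a^2-v^2$, so an oscillating $v$ keeps them small. We use this to hold back the two large entries of $\widehat x$, and also every pending move of a counter. A circuit made of very small components produces the oscillation, and switches it off for one move at a time. Each move restarts the timers that drive the circuit.

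### 3.1. Programs and a counter

A *program* of even length $S$ has bits $d_1,\dots,d_S$ with given initial values, where $d_S=0$ initially. It has one instruction $d_s\leftarrow\mathrm{NAND}(d_{i(s)},d_{j(s)})$ for each $s$. A *sweep* executes the instructions in the order $s=1,\dots,S$. The *halting time* $T$ is the first sweep after which $d_S=1$. Either $T\leqslant2^S$ or $T=\infty$.

Let $B$ be odd. The counter consists of *relays* $(i,s)$ arranged in levels $i=0,\dots,D$. Level 0 has $S$ relays, and every other level has $B+1$. Each relay holds two bits: a *phase* $w_{i,s}$, initially 0, and a *datum* $d_{i,s}$. The data of level 0 are the bits of the program, and all other data are 0. To *flip* a relay is to change its phase. A flip of $(0,s)$ also executes instruction $s$. Define recursively:

- Run(0): flip $(0,1),\dots,(0,S)$.
- Run($i$): for $s=1,\dots,B$, flip $(i,s)$ and perform Run($i-1$); then flip $(i,B+1)$.

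Thus Run($D$) performs $B^D$ sweeps. We call the successive states of the relays during Run($D$) *configurations*. Put $\sigma_D=1$ and

$$\sigma_i=\sum_{s=1}^B(-1)^{s+1}w_{i+1,s}\quad(i<D),\qquad\pi=\sum_{i,s}(-1)^{s+D-i+1}w_{i,s}. \tag{7}$$

A relay of level $i$ *agrees* if its phase equals $\sigma_i$.

**Lemma 3.1.** *In every configuration, $\sigma_i\in\{0,1\}$, and $\pi\in\{0,1\}$ is the parity of the number of flips performed. The relay flipped next is the only one that disagrees while its predecessor in its level and the last relay of the level below, where these exist, agree.*

**Proof.** Suppose that Run($i$) starts with all of level $i$ disagreeing and all lower levels agreeing, as Run($D$) does. Since $B$ is odd, each of its first $B$ flips at level $i$ toggles $\sigma_{i-1}$ between 0 and 1. By induction, each call of Run($i-1$) starts in the corresponding situation, and Run($i$) ends with all levels up to $i$ agreeing.

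Before any flip, the levels with an unfinished run thus form an interval $[i_0,D]$. In each of these levels the agreeing relays form a proper initial segment, and the levels below $i_0$ agree. The next flip is that of the first disagreeing relay of level $i_0$. This proves the last claim.

Every run has an even number of flips, again by induction. Work modulo 2, and suppose that a Run($i$) starts after $j$ flips. Its flip of $(i,s)$ has number $j'\equiv j+s$, and the Run($i-1$) that follows has $\sigma_{i-1}\equiv s+\sigma_i+1$. Downward induction on $i$ gives $j+\sigma_i\equiv D-i+1$. The flip changes $w_{i,s}$ by $(-1)^{\sigma_i+1}$, and hence changes $\pi$ by $(-1)^{j'+1}$. □

### 3.2. Parameters and unknowns

Fix $0<\alpha<1$, and let $\gamma$ be the reciprocal of an integer with $7\gamma\leqslant1-\alpha$. We choose, in this order, a large even integer $R$, small rationals $\delta$ and $\varepsilon$, and a large odd integer $B$. Each is taken sufficiently large or small in terms of the preceding ones. Finally, $\eta$ is sufficiently small. Put

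$$L=\log(1/\eta),\qquad\kappa=\eta^{1-\gamma},\qquad\ell=\frac{40L}{R\delta},\qquad\nu_r=\frac{3\gamma L}{r\ell}=\frac{3\gamma R\delta}{40r}\quad(1\leqslant r\leqslant R),$$

and assume that $S\leqslant L$. In sections 3 and 4, the constants in $O(\cdot)$ are absolute and $C$ denotes constants depending only on $\alpha$. The symbol $o(1)$ refers to $\eta\to0$, uniformly in the program and in the step. Lengths of time intervals are rounded to integers.

A *pair* $P$ consists of two unknowns $x_{P+},x_{P-}$, with sum $X_P$. A *cell* $c$ has a *mass* $M_c>0$ and four pairs, labeled by a phase and a datum $(p,d)\in\{0,1\}^2$. The *share* of one of its pairs is $Y_P=X_P/M_c$, and we set

$$w_c=Y_{(1,0)}+Y_{(1,1)},\qquad d_c=Y_{(0,1)}+Y_{(1,1)}.$$

There is one cell for each relay, one for each of $2R$ *timers* $(e,r)$ with $e\in\{0,1\}$ and $1\leqslant r\leqslant R$, and one for each *gate* of a circuit described below. In a configuration, the pair of a relay labeled by its current phase and datum is called *occupied*.

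There are three more unknowns: the *target pair* $(z_+,z_-)$, and a *starter* $\zeta$, whose role is to produce the right first iterate. Set

$$g_*=1-\frac\eta{\varepsilon^4},\qquad Z=\frac{2\eta g_*}{1-g_*^2}=\varepsilon^4+o(1),\qquad\widehat\zeta=\frac{2\varepsilon\eta}{1-4\varepsilon^2},$$

$$y=1-\frac{z_++z_-}Z,\qquad t=\frac{\zeta-\widehat\zeta}{\varepsilon-\widehat\zeta}.$$

The *signals* are the functions $w_c,d_c,\sigma_i,\pi$ of $x$, where $\sigma_i$ and $\pi$ are given by (7), except that now $\sigma_D=y$. A signal *reads* a bit if it is within $1/10$ of that bit.

The pairs of the relays and the target pair are called *controlled*. The circuit takes the signals of the relays and timers as Boolean inputs and computes the following bits.

- *clock* is the parity of the phases of all timers.
- *ready* is the phase of timer $(\pi,R/2)$.
- For a relay pair, $\mathit{next}_P$ says that $d_{0,S}=0$ and that $P$ becomes occupied at the next flip. For the target pair, it says that $d_{0,S}=1$.
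- $\mathit{hold}_P=\mathrm{NAND}(\mathit{ready},\mathit{next}_P)$.
- The outputs are $o_P^+=\mathit{hold}_P\wedge\mathit{clock}$ and $o_P^-=\mathit{hold}_P\wedge\neg\mathit{clock}$.

We use NAND gates with two inputs, and realize each conjunction as a NAND followed by a negation. By lemma 3.1, $\mathit{next}_P$ depends on $O(1)$ signals. Computing the parity by a balanced tree, we need $O(R)$ gates plus $O(1)$ gates per controlled pair, and depth $\Delta=O(\log R)$. Let $H=C_0\Delta+3$, where $C_0$ is the absolute constant of lemma 4.2 below. Since $H=O(\log R)$, we can choose $R$ so that

$$\frac{1000}R\leqslant\frac{\gamma^2}{64H}. \tag{8}$$

The masses are assigned as follows.

| Cell | Mass |
|---|---|
| gate at depth $j$ | $\eta^{1-2\gamma}n^{-2j}$ |
| timer | $\eta^{1-3\gamma}$ |
| relay of level 0 | $\eta^{1-4\gamma}$ |
| relay of level $i\geqslant1$ | $\eta^{1-5\gamma}\big((B+1)/\varepsilon^3\big)^{i-1}$ |

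Here $n$ is the number of unknowns, and $D$ is the largest level for which the mass is at most $\eta^\gamma$. Then $n\to\infty$ and $n\leqslant CL$. Also $((B+1)/\varepsilon^3)^D>\eta^{-(1-6\gamma)}$, so for large $B$ we have

$$B^D\geqslant\eta^{-\alpha},\qquad M_c\leqslant\eta^\gamma,\qquad\kappa/M_c\leqslant\eta^{\gamma/2}. \tag{9}$$

Each cell has a *drive*

$$I_c=\begin{cases}\delta(2\sigma_i-y)&\text{for a relay of level }i,\\ (\tfrac32y-\psi-\psi')/200&\text{for a gate with input signals }\psi,\psi',\\ \nu_ry-\pi/200&\text{for timer }(0,r),\\ \nu_ry-(y-\pi)/200&\text{for timer }(1,r).\end{cases} \tag{10}$$

Shares enter the drives with coefficients of modulus at most one. By the choice of masses,

$$\sum\{M_{c'}:\ I_{c'}\text{ depends on cell }c\}\leqslant2\varepsilon^3M_c. \tag{11}$$

The *control* of a controlled pair is $u_P=\frac12(w_{o_P^+}-w_{o_P^-})$. For the pairs of gates and timers we put $u_P=0$.

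### 3.3. The matrix and the data

We specify $\|b-\mathsf Ax\|^2$ as a weighted sum of squares of affine residuals. The constants $\chi_P,\xi_0,\xi_1$ will be fixed shortly.

| One row for | Residual | Weight |
|---|---|---|
| each cell $c$ | $\lambda_c=(M_cy-\sum_{P\in c}X_P)/\kappa$ | $\kappa$ |
| each pair $P$, including the target | $v_P=u_P-(x_{P+}-x_{P-})/\kappa$ | $\kappa$ |
| each pair $P$ of phase $p$ in a cell $c$ | $\rho_P=pI_c-\varepsilon Y_P+\chi_Pt$ | $M_c/\varepsilon$ |
| the target pair (*target row*) | $\rho_P=g_*+\delta y+\chi_Pt$ | $Z/\delta$ |
| the starter | $\xi_0-\xi_1t$ | $(\varepsilon-\widehat\zeta)/\xi_1$ |

The weights amount to a diagonal noise covariance. The iteration depends only on $\mathsf A^{\mathsf T}\mathsf A$ and $\mathsf A^{\mathsf T}b$, so a QR factorization gives an equivalent square system.

Let $K=K(x)$ be the maximum of 1 and the moduli of all residuals except that of the starter. Differentiation gives

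$$g_{P\pm}=a_P\pm v_P,\qquad a_P=\lambda_c+\rho_P+e_P,\qquad g_\zeta=\xi_0-\xi_1t+e_\zeta, \tag{12}$$

where $\lambda_c$ is omitted for the target. The term $e_P$ collects the contributions of the other rows, in which $P$ occurs through a signal, a control or $y$. It is a linear form in the residuals, with coefficients independent of $\chi,\xi_0,\xi_1$. By (9) and (11), the moduli of these coefficients sum to at most $4\varepsilon^2+o(1)\leqslant\varepsilon$. The term $e_\zeta$ comes from the summands $\chi_Pt$. If all $|\chi_P|\leqslant2$, we obtain

$$|e_P|\leqslant\varepsilon K,\qquad|e_\zeta|\leqslant\frac{2(Z/\delta+o(1))}{\varepsilon-\widehat\zeta}K\leqslant\varepsilon^2K. \tag{13}$$

We now define two points. At $x^\circ$, the pair of each cell labeled by phase 0 and the initial datum has both entries $M_c/2$, where gates and timers have initial datum 0. Furthermore $\zeta=\varepsilon$, and all other entries vanish. At $\widehat x$ we have $z_\pm=Z/2$ and $\zeta=\widehat\zeta$, and all cells vanish.

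At $x^\circ$ we have $y=t=1$ and $\lambda_c=v_P=0$. There the equations $\rho_P+e_P=x^\circ_{P+}$ form a linear system for the numbers $\rho_P$, whose matrix is within $\varepsilon$ of the identity in the maximum row sum norm. Its solution is $o(1)$. We choose the $\chi_P$ so that the residuals at $x^\circ$ take these values; then indeed $|\chi_P|\leqslant2$. Finally, we choose $\xi_0,\xi_1$ so that $g_\zeta(\widehat x)=2\varepsilon$ and $g_\zeta(x^\circ)=\varepsilon$. By (13), $\xi_0=2\varepsilon+O(\varepsilon^2)$ and $\xi_1=\varepsilon+O(\varepsilon^2)>0$.

**Lemma 3.2.** *The first iterate is $x^\circ$, the MAP estimate is $\widehat x$, and the problem is $C$-benign.*

**Proof.** By construction $g(x^\circ)=x^\circ$, which is (2) for $k=1$. At $\widehat x$ we have $y=t=0$, and only the target row and the starter row have nonzero residuals. Thus $\widehat g$ equals $g_*$ on the target pair, $2\varepsilon$ on the starter and 0 elsewhere. This verifies (4), and condition 2 of definition 2.1 follows. Condition 4 holds because $G(x^\circ)\leqslant F(x^\circ)=O(1)$.

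For condition 1, let $\|\mathsf Ah\|\leqslant1$, and denote by a dot the linear part of an affine function evaluated at $h$. The starter row gives $|\dot t|\leqslant C$, and the target row then gives $|\dot y|\leqslant C$. The rows $\rho_P$ of the cells give

$$|\dot X_P|\leqslant\frac{M_c}\varepsilon\big(p|\dot I_c|+2|\dot t|\big)+\sqrt{M_c/\varepsilon}.$$

Summing over the pairs of all cells and using (9) and (11), we find $\sum|\dot X_P|\leqslant4\varepsilon^2\sum|\dot X_P|+o(1)$. This sum is therefore $o(1)$. The rows $v_P$ now give $|h_{P+}-h_{P-}|\leqslant\kappa|\dot u_P|+\sqrt\kappa=o(1/n)$. Hence $\|h\|_1\leqslant C$.

On the target pair $\widehat\theta_j\geqslant\varepsilon^4/2$. Condition 1 thus bounds $\|\mathsf Ah\|^2$ below by $C^{-1}$ times the target's part of $\sum_jh_j^2/\widehat\theta_j$. By (6), $\mu\leqslant\max\{(1+C^{-1})^{-1},2\varepsilon\}$, which gives condition 3. □

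## 4. Dynamics of the iteration

### 4.1. A single step

We call $x$ *regular* if it has the following two properties.

**(R1)** All entries of pairs are nonnegative and $|x_{P+}-x_{P-}|\leqslant2\kappa$. In gates and timers $x_{P+}=x_{P-}$. Moreover $|\lambda_c|\leqslant2$ and $|\zeta|\leqslant\varepsilon$.

**(R2)** We have $y\geqslant1-\varepsilon$. There are two configurations, equal or consecutive, such that every relay pair occupied in neither has entries at most $3\kappa$.

At a regular point the shares in each cell sum to $y+o(1)=1+O(\varepsilon)$.

**Lemma 4.1.** *Let $x$ be a regular iterate, $\theta=f(x)$, and let $x'$ be the next iterate. Evaluate $w_c$ at $x$, and evaluate $a_P,v_P,u_P,I_c$ and all primed quantities at $x'$. Then $x'$ satisfies (R1), and*

$$K(x')\leqslant\tfrac43,\qquad y'=1+O(\varepsilon),\qquad|\zeta'|\leqslant\tfrac12f(\zeta),\qquad|v_P|<a_P.$$

*For a pair of phase $p$ in a cell $c$, and for the target pair, respectively,*

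$$a_P=1+(p-w_c)I_c+O(\varepsilon),\qquad a_P=1+\delta+O(\varepsilon). \tag{14}$$

*For every pair, omitting the index $P$,*

$$v=\frac{\kappa u-(\theta_+-\theta_-)a}{\kappa+\theta_++\theta_-},\qquad X'=a(\theta_++\theta_-)+O(\kappa), \tag{15}$$

*and the last error term vanishes in gates and timers. If a signal of the relays has values $\psi_0,\psi_1$ in the two configurations of (R2), and $P$ is the pair newly occupied in the second, then*

$$\psi(x')=y'\psi_0+Y_P'(\psi_1-\psi_0)+o(1). \tag{16}$$

*The middle term is absent if the configurations coincide. All signals at $x'$ lie in $[-o(1),y'+o(1)]$, and $|a_P-1|\leqslant2\delta$ for controlled pairs.*

**Proof.** Let $K=K(x')$. We first express all estimates in terms of $K$. By (2), (12) and (13), $|x'_{P\pm}|\leqslant4K\theta_{P\pm}$. Hence $y'=1+O(\varepsilon K)$ and $|w_c'|,|d_c'|\leqslant5K$.

In every relay but at most one, three pairs have entries $O(K\kappa)$ at $x'$, and the shares sum to $y'-\kappa\lambda'_c/M_c$. For these relays, $w_c'$ equals $y'$ times the phase, up to $o(K/n)$. It follows that every signal at $x'$ has modulus at most $2|y'|+5K+o(K)\leqslant8K$. By (10), $|I_c|\leqslant K/10$.

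Substituting $\zeta'=\theta_\zeta g_\zeta$ into (12) gives

$$\Big(1+\frac{\xi_1\theta_\zeta}{\varepsilon-\widehat\zeta}\Big)g_\zeta=\xi_0+e_\zeta+o(1).$$

Thus $g_\zeta$ and $t'$ are $O(\varepsilon K)$. In a cell we therefore have $\rho'_P=pI_c+O(\varepsilon K)$ and $a_P=\lambda'_c+pI_c+O(\varepsilon K)$. For the target, both quantities are $1+\delta+O(\varepsilon K)$.

The equations $x'_\pm=\theta_\pm(a\pm v)$ and $x'_+-x'_-=\kappa(u-v)$ give the formula for $v$ in (15). In particular $|v|\leqslant\max\{|u|,|a|\}$, and $v=0$ in gates and timers. They also give $X'=a(\theta_++\theta_-)+v(\theta_+-\theta_-)$, where $|\theta_+-\theta_-|\leqslant2\kappa$. Summing this identity over a cell and dividing by $M_c$, we obtain

$$\lambda'_c+w_cI_c=1+O(\varepsilon K).$$

Thus $|\lambda'_c|$, $|\rho'_P|$ and $|a_P|$ are at most $1+K/5$. For gates this implies $|w_c'|\leqslant1+K/4$, so the same bound holds for $|u_P|$ and for $|v_P|$. We conclude that $K\leqslant1+K/4$, that is, $K\leqslant4/3$. This proves (14), (15) and the bounds on $y'$ and $\zeta'$.

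It follows that $0.85\leqslant a_P\leqslant1.15$. The new shares of a gate are thus positive and sum to $1+O(\varepsilon)$, so $|u_P|\leqslant0.6$. Now (15) gives $|v_P|<a_P$. Hence $x'_{P\pm}>0$ and $|x'_{P+}-x'_{P-}|\leqslant2\kappa$, which proves (R1).

In the exceptional relay, the shares of the old and the new pair sum to $y'+o(1)$. This gives (16) and the range of the signals. For relays it follows that $|I_c|\leqslant\delta+o(1)$, and (14) gives the last claim. □

In lemmas 4.2–4.5, all steps under consideration are assumed to start from regular iterates, and the conclusions hold for as long as the hypotheses do.

### 4.2. Gates and timers

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following properties.*

*(a) If the drive of a gate or timer is at least $1/800$ throughout an interval, then after $C_0L$ steps of that interval the total share of phase 0 is at most $C_0\eta/M_c$. If the drive is at most $-1/800$, the same holds for phase 1.*

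*(b) Suppose that a timer $(e,r)$ has $w_c\leqslant C_0\eta/M_c$ at time $k_0$. Suppose that its drive is at most $\nu_r+O(\varepsilon)$ afterwards, and equals $\nu_r+O(\varepsilon)$ after time $k_0+L$. Then, for some $\tau_r=k_0+r\ell+O(L)$, the signal $w_c$ reads 0 up to time $\tau_r$ and reads 1 from time $\tau_r+L$ on.*

**Proof.** (a) Let $U$ be the total share of the phase favored by the drive, and $W$ that of the other phase. By (14), their pairs have multipliers $1+|I_c|W+O(\varepsilon)$ and $1-|I_c|U+O(\varepsilon)$. While $W\geqslant1/2$, (3) and (15) give $U'\geqslant(1+\frac1{2000})\max\{U,\eta/M_c\}$. This can last only $O(L)$ steps. Once $W<1/2$, we have $W'\leqslant(1-\frac1{2000})(W+4\eta/M_c)$. This keeps $W$ below $1/2$ and reduces it to $O(\eta/M_c)$ in $O(L)$ steps.

(b) Write $\nu=\nu_r$. We may assume $\varepsilon\leqslant\nu^2$, so that $1/\log(1+\nu+O(\varepsilon))=1/\nu+O(1)$. Note that $\log(M_c/\eta)=3\gamma L=\nu r\ell$. At all steps $w'\leqslant(1+\nu+O(\varepsilon))(w+4\eta/M_c)$, so $w$ cannot exceed $1/10$ before time $k_0+r\ell-O(L)$. After time $k_0+L$,

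$$w'\geqslant\big(1+(1-w)\nu-O(\varepsilon)\big)\max\{w,\eta/M_c\}.$$

Thus $w$ reaches $\varepsilon$ by time $k_0+r\ell+O(L)$. It grows by a factor at least $1+\nu/30$ whenever $w\leqslant0.95$, so it reaches $0.9$ within $C\leqslant L$ further steps. The same inequality keeps it at or above $0.9$. □

By (10), a gate has drive at most $-1/800$ if both inputs read 1. It has drive at least $1/800$ if one input reads 0, whatever the other input does. Hence, once the inputs of the circuit have read fixed bits for $C_0\Delta L$ steps, every gate is correct: it has $w_c=o(1)$ for the value 0 and $w_c=1+O(\varepsilon)$ for the value 1. A gate with one input reading 0 stays correct while its other input changes.

### 4.3. Holding and releasing a pair

For a controlled pair put $q=\theta_+\theta_-/\kappa^2$. The pair is *dormant* if $q\leqslant\eta^{\gamma/4}$, and *deep* if $q\leqslant\eta^{3\gamma/4}$. Under (R1), a dormant pair has $\theta_\pm\leqslant3\kappa$. By (2) and (3),

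$$q'\leqslant(a^2-v^2)\,q+\frac{\eta X'+\eta^2}{\kappa^2}. \tag{17}$$

A *reversal* is an interval of at most $HL$ steps such that $u\geqslant1/3$ on its first $L$ steps and $u\leqslant-1/3$ on its last $L$ steps, or conversely. Nothing is assumed about the steps in between.

**Lemma 4.3.** *If a controlled pair is deep at time $k_0$, and every $4\ell$ consecutive steps in $(k_0,k_1]$ contain a reversal, then the pair is dormant on $[k_0,k_1]$.*

**Proof.** Put $\Lambda=\log\max\{1,q\eta^{-3\gamma/4}\}$, so that dormancy means $\Lambda\leqslant\gamma L/2$. We argue by induction on time, and may assume that all steps considered start from a dormant state. The last term of (17) is then $O(\eta^\gamma)$. Since $a\leqslant1+2\delta$, we get

$$\Lambda'\leqslant\max\{0,\ \Lambda+5\delta-v^2\}. \tag{18}$$

We claim that $\sum v^2\geqslant\gamma^2L/(64H)$ over a reversal. By symmetry, let $u$ be positive first. If $u\geqslant1/3$ and $\theta_+\leqslant\kappa/10$, then (15) gives $v\geqslant1/5$. The claim is therefore clear unless $\theta_+>\kappa/10$ at the start of one of the first $L$ steps. At that time $\theta_-\leqslant10\kappa\eta^{\gamma/4}$ by dormancy. In the same way, we may assume that $\theta_->\kappa/10$ at the start of one of the last $L$ steps.

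Each step multiplies $\max\{\theta_-,10\kappa\eta^{\gamma/4}\}$ by at most $1+3\delta+|v|$. Consequently

$$3\delta HL+\sum|v|\geqslant\gamma L/4-\log100.$$

As we may assume $3\delta H\leqslant\gamma/10$, we have $\sum|v|\geqslant\gamma L/8$. The Cauchy–Schwarz inequality proves the claim.

Since $5\delta\cdot4\ell=800L/R$, condition (8) shows that $\sum(5\delta-v^2)\leqslant0$ over any $4\ell$ consecutive steps. Sum (18) from the last time at which $\Lambda=0$, and split the sum into blocks of this length and one shorter remainder. This gives $\Lambda\leqslant1000L/R\leqslant\gamma L/2$. □

**Lemma 4.4.** *If $|u|\leqslant\varepsilon$ and $a\geqslant1+3\delta/4$ at a step, then $\min\{\theta_+,\theta_-\}$ grows by a factor at least $1+\delta/2$.*

**Proof.** By (15) and the inequality $2\theta_+\theta_-\geqslant(\theta_++\theta_-)\min\{\theta_+,\theta_-\}$,

$$\theta'_\pm\geqslant x'_\pm=\theta_\pm\frac{\kappa(a\pm u)+2a\theta_\mp}{\kappa+\theta_++\theta_-}\geqslant(a-|u|)\min\{\theta_+,\theta_-\}.\qquad\square$$

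Once a released pair has a fixed positive share, the flip is completed regardless of the controls.

**Lemma 4.5.** *Let $P$ and $Q$ be pairs of phases $p$ and $1-p$ in a relay of level $i$. Suppose that $Y_P\geqslant\varepsilon$ at time $k_0$. Suppose also that from then on $\sigma_i=p+O(\varepsilon)$ and the other two pairs have entries $O(\kappa)$. Then $Y_Q=o(1)$ from time $k_0+L$ on, and $Q$ is deep at time $k_0+10L/\delta$.*

**Proof.** By (14), $a_P=1+\delta Y_Q+O(\varepsilon)$ and $a_Q=1-\delta Y_P+O(\varepsilon)$. While $Y_Q\geqslant1/2$, (15) gives $Y_P'\geqslant(1+\delta/3)Y_P$, which can last at most $C$ steps. Thereafter $X_Q'\leqslant(1-\delta/3)X_Q+O(\kappa)$. This proves the first claim, and shows that $X_Q=O(\kappa/\delta)$ from time $k_0+4L/\delta$ on. From that time the pair $Q$ has $q=O(\delta^{-2})$, and (17) gives $q'\leqslant(1-\delta/3)q+O(\eta^\gamma/\delta)$. After $3L/\delta$ further steps, and subsequently, $q=O(\eta^\gamma/\delta^2)\leqslant\eta^{3\gamma/4}$. □

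### 4.4. The simulation

Let $\mathcal C_0,\dots,\mathcal C_J$ be the configurations up to the first one with $d_{0,S}=1$. We call this the *halting case*. If there is no such configuration, the list extends to the end of Run($D$).

**Lemma 4.6.** *There are times $1=k_0<k_1<\dots<k_J$, with $10L/\delta\leqslant k_{j+1}-k_j\leqslant30L/\delta$, such that all iterates up to time $k_J$ are regular. In the halting case there is a first time $k_*\leqslant k_J+30L/\delta$ at which $y<1-\varepsilon$, and all earlier iterates are regular.*

**Proof.** We construct the epochs $[k_j,k_{j+1}]$ successively. In the halting case we include a last epoch with $k_{J+1}=k_*$. Put $\mathcal C_{-1}=\mathcal C_0$ and $\mathcal C_{J+1}=\mathcal C_J$. The following statements will hold at the start of epoch $j$.

(A) The timers $(j\bmod2,r)$ have $w_c\leqslant C_0\eta/M_c$.

(B) The iterate is regular with configurations $\mathcal C_{j-1},\mathcal C_j$. If $j\geqslant1$, the pair newly occupied in $\mathcal C_j$ has share at least $\varepsilon$.

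Both hold at $x^1=x^\circ$, where moreover the target and all unoccupied relay pairs are deep.

Let $P_j$ be the pair newly occupied in $\mathcal C_{j+1}$, or the target pair if $j=J$. Put $k'=k_j+10L/\delta=k_j+R\ell/4$. Let $k_{j+1}$ be the first time after $k'$ at which $P_j$ has share at least $\varepsilon$ or, if $j=J$, at which $y<1-\varepsilon$.

We claim that the iterates of the epoch, other than $x^{k_*}$, are regular. The configurations in (R2) are $\mathcal C_{j-1},\mathcal C_j$ up to time $k'$, and $\mathcal C_j,\mathcal C_{j+1}$ afterwards. Assume this up to time $k-1$. The preceding lemmas then apply to all steps up to $k$, and we draw the following conclusions up to that time.

*Relays.* From time $k_j+L$ on, all signals of the relays are within $O(\varepsilon)$ of their values in $\mathcal C_j$. Up to time $k'$ this follows from lemma 4.5 and (16). Afterwards it follows from (16) and the definition of $k_{j+1}$. For $j\geqslant1$, lemma 4.5 also shows that the pair just vacated is deep at time $k'$.

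*Timers.* By lemma 3.1, $\pi=(j\bmod2)+O(\varepsilon)$ from time $k_j+L$ on. The timers of the other parity then have drive at most $-1/800$. They satisfy $w_c\leqslant C_0\eta/M_c$ from time $k_j+(C_0+1)L$ on. By (A) and lemma 4.2(b), timer $(j\bmod2,r)$ changes from 0 to 1 during $[\tau_r,\tau_r+L]$, where $\tau_r=k_j+r\ell+O(L)$.

*Circuit.* Since $\delta$ is chosen after $R$, the spacing $\ell$ is an arbitrarily large multiple of $HL$. From time $k_j+2HL$ on, $\mathit{hold}_P$ reads 1 for every $P\ne P_j$, and for $P_j$ it does so until time $\tau_{R/2}$. Each change of a timer toggles *clock*. Hence $[\tau_r-L,\tau_r+(H-1)L]$ is a reversal for every controlled $P\neq P_j$, and also for $P_j$ if $r<R/2$, provided that this interval lies in the part of the epoch considered.

*Dormancy.* These reversals lie within $\ell/4$ of the times $k_j+r\ell$, and the same was true in the earlier epochs. Successive such times that carry a complete reversal are at most $9\ell/4$ apart, even across the boundary between two epochs. Every $4\ell$ consecutive steps therefore contain a reversal.

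Each relay pair that (R2) requires to be small was deep either at time 1 or at the time $k'$ of the epoch in which it was last vacated. It has not been released since, so it is dormant by lemma 4.3. This includes $P_j$ up to time $k'$. The target is dormant for the same reason, except after time $k'$ in the halting epoch, when $y\geqslant1-\varepsilon$ holds before $k_*$ by definition. This proves (R2) at time $k$. Lemma 4.1 gives (R1).

*Release.* From time $\tau_{R/2}+HL$ on, $\mathit{hold}_{P_j}$ reads 0 and $u_{P_j}=o(1)$, whatever the clock does. By (14), $a_{P_j}=1+\delta+O(\varepsilon)$ until the epoch ends. Since the variances are at least $\eta$, lemma 4.4 ends the epoch within $3L/\delta$ further steps. Thus

$$k_{j+1}-k_j\leqslant R\ell/2+O(HL)+3L/\delta\leqslant30L/\delta=3R\ell/4.$$

In particular, the epoch ends before the timers are exhausted. Statements (A) and (B) hold at time $k_{j+1}$, which completes the induction. □

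After the target is released, we no longer need to follow the cells.

**Lemma 4.7.** *In the halting case, $N\leqslant k_*+C$.*

**Proof.** By lemma 3.2 and (5), all iterates satisfy $G(x^k)\leqslant C$ and $\|x^k\|_1\leqslant C$. On this set $\varphi(s)=2|s|+O(\eta L)$, and (4) gives $|\widehat x_j|-\widehat g_j\widehat x_j\leqslant\eta$. Hence (5) becomes

$$G(x)=\|\mathsf A(x-\widehat x)\|^2+2\sum_j(|x_j|-\widehat g_jx_j)+o(1). \tag{19}$$

At time $k_*$ we have $\zeta=o(1)$ and $t=o(1)$, because $|\zeta'|\leqslant(|\zeta|+\eta)/2$ at every step after the first. The rows other than the target and starter rows have bounded residuals and total weight $o(1)$, and the cells have total mass $o(1)$. Since $0<y<1-\varepsilon$,

$$G(x^{k_*})\leqslant\delta Z(1-\varepsilon)^2+o(1).$$

Suppose that a later iterate had $y\geqslant1-\varepsilon/2$. Keeping only the target row and the term of $\zeta$ in the sum in (19), we would get

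$$G\geqslant\frac Z\delta(\delta y+\chi_Pt)^2+|\zeta|-o(1)\geqslant\delta Z\Big(1-\frac\varepsilon2\Big)^2-4Z|t|+\frac\varepsilon2|t|-o(1).$$

As $4Z\leqslant\varepsilon/2$, this contradicts the monotonicity of $G$. Thus $z_++z_-\geqslant\varepsilon Z/2$ at all times $k\geqslant k_*$.

By (5), the residual $v$ of the target pair satisfies $\kappa v^2\leqslant C$. By (9), $\kappa|u|\leqslant\eta^{\gamma/2}\|x\|_1$. Hence $|z_+-z_-|=\kappa|u-v|=o(1)$, and $z_\pm\geqslant\varepsilon Z/5$. Since also $\widehat\zeta^{\,2}/\eta=o(1)$, lemma 2.2 applies from time $k_*$ with $V\leqslant C$. The claim follows from (5) and lemma 3.2. □

## 5. The iteration count

We can now state the main result.

**Theorem 5.1.** *For every $0<\alpha<1$ there are $C$ and $\eta_0>0$ with the following property. Let $0<\eta\leqslant\eta_0$, and let a program have length at most $\log(1/\eta)$ and halting time $T\leqslant\infty$. Then there is a $C$-benign problem with $n\leqslant C\log(1/\eta)$ unknowns on which the iteration (2), started at $\theta^0=(1,\dots,1)$, satisfies*

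$$\|x^k-\widehat x\|\geqslant0.99\,\|\widehat x\|\qquad\text{for }1\leqslant k\leqslant\min\{T,\eta^{-\alpha}\}.$$

*If $T\leqslant\eta^{-\alpha}$, then also $N\leqslant C\,T\log^2(1/\eta)$.*

**Proof.** Take the problem of section 3, which is benign by lemma 3.2. By (9), $J\geqslant\min\{T,\eta^{-\alpha}\}$. By lemma 4.6, the iterates in the stated range are regular, so they have $z_++z_-\leqslant\varepsilon Z$. Their distance from $\widehat x$ is at least $(1-\varepsilon)Z/\sqrt2$, whereas $\|\widehat x\|=Z/\sqrt2+o(1)$.

If $T\leqslant\eta^{-\alpha}$, we are in the halting case. A sweep has $S$ flips and is preceded by at most $2D$ flips at higher levels, so $J\leqslant T(S+2D)\leqslant CTL$. Lemmas 4.6 and 4.7 give $N\leqslant CTL^2$. □

**Corollary 5.2.** *For every $0<\alpha<1$ there is a $C$ such that, for all small $\eta$, some $C$-benign problem with $n\leqslant C\log(1/\eta)$ unknowns has*

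$$N>\eta^{-\alpha}\geqslant e^{\alpha n/C}.$$

*Thus the power of $\eta$ in lemma 2.2 is optimal, even in logarithmic dimension.*

**Proof.** The program $d_1\leftarrow\mathrm{NAND}(d_2,d_2)$, $d_2\leftarrow\mathrm{NAND}(d_1,d_1)$ never halts. □

For the complexity statement, a problem is presented by a rational matrix, rational data, a rational diagonal noise covariance and a rational $\eta$, all written in binary.

**Theorem 5.3.** *For every $1/2<\alpha<1$ there is a $C$ such that it is PSPACE-hard to distinguish $C$-benign problems with $N\leqslant\eta^{-(1-\alpha)}$ from those with $N>\eta^{-\alpha}$, even if $\widehat x$ is part of the input.*

*Consequently, for every $0<\alpha'<1$ there is a $C$ such that it is PSPACE-hard to compute, for $C$-benign problems, a number $\overline N$ with $N\leqslant\overline N\leqslant\eta^{-\alpha'}N$.*

**Proof.** Deciding whether a program halts is PSPACE-hard; this is the usual circuit iteration problem, compare [11]. Indeed, write one transition of a polynomial space Turing machine as a NAND circuit. Let a sweep evaluate its gates in order, copy the outputs to the inputs by double negation, and set $d_S=1$ exactly when the machine has accepted. An unused instruction makes the length even if necessary.

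Given a program of length $S$, take $\eta=2^{-jS/\gamma}$, where $j$ is a large integer depending only on $\alpha$. Then $\eta\leqslant\eta_0$, $S\leqslant L$ and $C2^SL^2\leqslant\eta^{-(1-\alpha)}\leqslant\eta^{-\alpha}$. By theorem 5.1, $N\leqslant\eta^{-(1-\alpha)}$ if the program halts, and $N>\eta^{-\alpha}$ otherwise.

For this $\eta$, all masses, weights and coefficients in section 3, as well as $\widehat x$, are rationals of length polynomial in $S$. They are obtained from explicit formulas and from one linear system of size at most $CS$. The reduction therefore takes polynomial time.

For the second statement, choose $\alpha$ with $2\alpha-1>\alpha'$. Then $\overline N<\eta^{-\alpha}$ exactly when the program halts. □

By lemma 2.2, the choice $\overline N=C'/\eta$ is always valid and is within a factor $C'/\eta$ of $N$. The exponent one is therefore the exact threshold in theorem 5.3.

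**Remark 5.4.** The same trajectories occur under the sensitivity weighting of [6]. With signal power $\|\mathsf A\widehat x\|^2$, support size $s$ and shape $\beta=3/2+\eta$, theorem 3.3 of that article prescribes the scale parameters $\|\mathsf A\widehat x\|^2/(\beta s\|\mathsf Ae_j\|^2)$. For our matrix $\mathsf A$, put $\omega=\max_j\|\mathsf Ae_j\|$ and $\mathsf W=\mathrm{diag}\big((\omega^2-\|\mathsf Ae_j\|^2)^{1/2}\big)$, and consider

$$\begin{bmatrix}\mathsf A&0&0\\0&\mathsf A&0\\\mathsf W&-\mathsf W&0\\0&0&\omega\end{bmatrix}\qquad\text{with data}\qquad\begin{bmatrix}b\\b\\0\\b_0\end{bmatrix}.$$

All columns have norm $\omega$. By uniqueness in (2), the first two blocks of the $k$th iterate both equal $x^k$. Choose $b_0$ so that the square of the last entry of the MAP estimate is $7\beta/2-2\|\mathsf A\widehat x\|^2/\omega^2$. This number is positive because $\|\widehat x\|_1\leqslant1$. The support then has size 7, and the rule returns exactly the scale parameters $\frac12$ assumed in (1). The absolute error stays above a positive constant throughout the simulation.

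## 6. Conclusions

The local analysis of [6] describes the final stage of the IAS iteration. We have shown that the stage before it can carry out a general computation of length $\eta^{-\alpha}$, for any $\alpha<1$, on only $O(\log(1/\eta))$ unknowns. Exact sparsity of the MAP estimate, strong convexity and a uniform asymptotic rate do not prevent this. Unless P = PSPACE, every efficiently computable upper bound on the iteration count of benign problems overestimates it on some of them by a power of $1/\eta$ arbitrarily close to the first.

These are worst case statements. The constants are very large, the matrices are built for the purpose and have large norm, and $\eta$ is held fixed. The results say nothing about a fixed matrix as $\eta\to0$, about random matrices, or about schemes that decrease $\eta$ gradually. They do show that an iteration bound polynomial in $n$ and $\log(1/\eta)$ requires either a further hypothesis on the problem or a change in the algorithm.

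## References

[1] Adler I, Papadimitriou C and Rubinstein A 2014 On simplex pivoting rules and complexity theory *Proc. IPCO*

[2] Aravkin A Y, Burke J V and He D 2019 IRLS for sparse recovery revisited: examples of failure and a remedy (arXiv:1910.07095)

[3] Beck A 2015 On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes *SIAM J. Optim.* **25** 185–209

[4] Calvetti D, Pascarella A, Pitolli F, Somersalo E and Vantaggi B 2015 A hierarchical Krylov–Bayes iterative inverse solver for MEG with physiological preconditioning *Inverse Problems* **31** 125005

[5] Calvetti D, Pragliola M, Somersalo E and Strang A 2020 Sparse reconstructions from few noisy data: analysis of hierarchical Bayesian models with generalized gamma hyperpriors *Inverse Problems* **36** 025010

[6] Calvetti D, Somersalo E and Strang A 2019 Hierachical Bayesian models and sparsity: ℓ₂-magic *Inverse Problems* **35** 035003

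[7] Chatziafratis V, Roughgarden T and Wang J R 2019 On the computational power of online gradient descent *Proc. COLT* (arXiv:1807.01280)

[8] Daubechies I, DeVore R, Fornasier M and Güntürk C S 2010 Iteratively reweighted least squares minimization for sparse recovery *Commun. Pure Appl. Math.* **63** 1–38

[9] Disser Y and Skutella M 2015 The simplex algorithm is NP-mighty *Proc. SODA*

[10] Ene A and Vladu A 2019 Improved convergence for ℓ∞ and ℓ₁ regression via iteratively reweighted least squares (arXiv:1902.06391)

[11] Fearnley J and Savani R 2015 The complexity of the simplex method *Proc. STOC* (arXiv:1404.0605)

[12] Klee V and Minty G J 1972 How good is the simplex algorithm? *Inequalities III* (New York: Academic) pp 159–75

[13] Kümmerle C, Mayrink Verdun C and Stöger D 2021 Iteratively reweighted least squares for basis pursuit with global linear convergence rate *Proc. NeurIPS* (arXiv:2012.12250)

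[14] Mairal J and Yu B 2012 Complexity analysis of the lasso regularization path *Proc. ICML*

[15] Schäffer A A and Yannakakis M 1991 Simple local search problems that are hard to solve *SIAM J. Comput.* **20** 56–87

[16] Straszak D and Vishnoi N K 2016 IRLS and slime mold: equivalence and convergence (arXiv:1601.02712)
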